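# A Short Existence Proof for Image Registration in Electron Backscatter Diffraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gräf, Neumayer, Hielscher, Steidl, Liesegang and Beck introduced a variational model for registering images of crystal orientations. They stated that minimizers exist for a relaxed, a smoothed and a second order version of it. We derive existence from a single compactness lemma, whose proof combines one integration by parts with the Poincaré inequality. Neither the theory of total generalized variation nor any semi-continuity theorem for determinants is needed. The results for the relaxed and the second order model are obtained in full generality. For the smoothed model, we show that the original statement is false because of a boundary effect, however small the smoothing parameter is. Once the convolution is corrected near the boundary, our lemma settles this case too.

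## 1. Introduction

Since the work of Horn and Schunck [9], the motion between two images is commonly estimated by minimizing the sum of a data term and a regularizer. If the pixel values carry directional information, they have to be rotated along with the image, see [1] for diffusion tensors. For electron backscatter diffraction (EBSD), such a model was proposed by Gräf et al. [8]. It combines a data term involving the rotation factor of the Jacobian, a determinant penalty, and the total generalized variation (TGV) of Bredies et al. [4].

The theoretical result of [8] is the existence of minimizers, stated for three versions of the model. The proofs invoke the equivalence of the TGV and BV norms [3, Cor. 3.13], the lower semi-continuity of TGV [4], and a lemma on convolutions of measures. The relaxed model also uses the theorem of Celada and Dal Maso [6] on polyconvex integrals in BV, which first has to be extended to singular integrands. The second order model requires a further norm estimate, shown by contradiction. We are not aware of another proof.

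In this paper, one elementary lemma replaces all of these tools:

- For the **relaxed model** [8, Thm. 3.1], we apply the lemma to the Sobolev maps that define the relaxation. Then no limit is ever taken in the determinant term.
- For the **smoothed model** [8, Thm. 3.3], we give a counterexample to the statement as printed. We then prove existence for every smoothing with the continuity property on which the argument in [8] relies. This includes a convolution that differs from the original one only near the boundary.
- For the **second order model** [8, Thm. 3.5], we use the special case of the lemma in which the auxiliary field of TGV is the gradient itself.

The closest earlier argument is due to Bredies and Valkonen [5, Thm. 3.3], see also Valkonen [11, Sec. 4] for unsymmetrized gradients. There, a Poincaré type inequality controls the auxiliary field up to a finite dimensional part, and an argument by contradiction handles that part. We keep the first step and replace the second by testing against a fixed bump function. This device is classical for averaged Taylor polynomials, see Dupont and Scott [7].

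Section 2 lists the three textbook facts that we use. Section 3 contains the lemma and all existence proofs, and Section 4 concludes. The counterexample, on which the existence proofs do not depend, is given in Appendix A.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. We write $|\cdot|$ for the Euclidean or Frobenius norm, $a\otimes b=ab^{\mathrm T}$, and $\mathbf I$ for the identity matrix. Integrable functions are identified with measures, $\|\mu\|_{\mathcal M}=|\mu|(\Omega)$ is the total variation norm, and $\mathrm{TV}(u)=\|Du\|_{\mathcal M}$. A sequence converges *weakly\** in BV if it converges in $L^1$ and has bounded total variation [2, Prop. 3.13].

We need the following facts for vector- and matrix-valued functions on $\Omega$.

- **(B1)** Every bounded sequence in BV has a subsequence that converges weakly\* and a.e. to a function in BV [2, Thm. 3.23].
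- **(B2)** There is $C_P>0$ such that $\|w-\bar w\|_1\le C_P\mathrm{TV}(w)$ for all $w\in\mathrm{BV}$, where $\bar w$ is the mean of $w$ [2, Thm. 3.44].
- **(B3)** The map $(u,w)\mapsto\|Du-w\|_{\mathcal M}$ is lower semi-continuous w.r.t. $L^1\times L^1$-convergence. In particular, TV is lower semi-continuous w.r.t. $L^1$-convergence.

Fact (B3) holds because $\|Du-w\|_{\mathcal M}$ is the supremum of the continuous functionals $\int_\Omega\langle u,\operatorname{div}\psi\rangle+\langle w,\psi\rangle\,\mathrm dx$ over all $\psi\in C_c^1$ with $|\psi|\le1$.

For $\alpha_1,\alpha_2>0$ and $u\in\mathrm{BV}(\Omega,\mathbb R^2)$, set
$$
\mathrm{TGV}_\alpha(u):=\inf_{w\in\mathrm{BV}(\Omega,\mathbb R^{2\times2})}\alpha_1\|Du-w\|_{\mathcal M}+\alpha_2\mathrm{TV}(w).
$$
Adding a linear map to $u$ does not change this value, since $w$ can be shifted by a constant. In particular, $\mathrm{TGV}_\alpha(\varphi-\mathrm{Id})=\mathrm{TGV}_\alpha(\varphi)$.

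## 3. Existence for the Registration Models

The setting is that of [8]. Let $\Omega_1\subset\mathbb R^2$ be a second bounded Lipschitz domain and $\mathcal S$ a finite subgroup of $\mathrm{SO}(3)$. Let $\mathrm d$ be the distance on $\mathrm{SO}(3)/\mathcal S$ induced by the geodesic distance $\sqrt2\arccos\big(\tfrac12(\operatorname{trace}(R_1^{\mathrm T}R_2)-1)\big)$. The images $I_1\colon\overline\Omega\to\mathrm{SO}(3)/\mathcal S$ and $I_2\colon\overline\Omega_1\to\mathrm{SO}(3)/\mathcal S$ are continuous. The admissible transformations form the set
$$
X:=\{\varphi\in\mathrm{BV}(\Omega,\mathbb R^2):\varphi(x)\in\overline\Omega_1\text{ a.e.}\},
$$
which is nonempty, bounded in $L^1$ and closed under weak\* convergence.

Put $f(t):=t+1/t$ for $t>0$ and $f(t):=+\infty$ otherwise. For $A\in\mathbb R^{2\times2}$ with $\det A>0$, let $\mathrm R(A):=\operatorname{diag}\big(A(A^{\mathrm T}A)^{-1/2},1\big)\in\mathrm{SO}(3)$. Given $\beta>0$, we merge the data term and the determinant penalty into the integrand
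$$
W(x,y,A):=\begin{cases}\mathrm d\big(\mathrm R(A)I_1(x),I_2(y)\big)+\beta f(\det A),&\det A>0,\\+\infty,&\det A\le0.\end{cases}
$$
Since $f(t)\to\infty$ as $t\downarrow0$, the function $W$ is continuous with values in $[0,\infty]$.

All energies below are nonnegative. If an infimum is $+\infty$, every admissible map attains it. Hence we only consider minimizing sequences of bounded energy. Subsequences are not relabeled.

**Lemma 3.1.** *Let $\varphi_n\in\mathrm{BV}(\Omega,\mathbb R^2)$ and $w_n\in\mathrm{BV}(\Omega,\mathbb R^{2\times2})$ satisfy*
$$
\sup_n\big(\|\varphi_n\|_1+\|D\varphi_n-w_n\|_{\mathcal M}+\mathrm{TV}(w_n)\big)<\infty .
$$
*Then, along a subsequence, both $\varphi_n$ and $w_n$ converge weakly\* in BV and a.e.*

*Proof.* Fix $\eta\in C_c^1(\Omega)$ with $\int_\Omega\eta\,\mathrm dx=1$. Integration by parts gives
$$
\bar w_n=\int_\Omega\eta\,(\bar w_n-w_n)\,\mathrm dx-\int_\Omega\eta\,\mathrm d(D\varphi_n-w_n)-\int_\Omega\varphi_n\otimes\nabla\eta\,\mathrm dx .
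$$
The first integral is bounded by (B2), and the other two by assumption. Thus the means $\bar w_n$ are bounded, and so is $\|w_n\|_1$ by (B2). Since $\mathrm{TV}(\varphi_n)\le\|D\varphi_n-w_n\|_{\mathcal M}+\|w_n\|_1$, both sequences are bounded in BV, and (B1) applies. ∎

### 3.1. Relaxed Model

Consider the regularizer
$$
\mathcal R(\psi):=\mathrm{TGV}_\alpha(\psi-\mathrm{Id})+\beta\int_\Omega f(\det\nabla\psi)\,\mathrm dx
$$
and its relaxation
$$
\mathcal R_{\rm relax}(\varphi):=\inf\Big\{\liminf_{k\to\infty}\mathcal R(\psi_k):\psi_k\in W^{1,2}(\Omega,\mathbb R^2),\ \psi_k\to\varphi\text{ in }L^1\Big\}.\tag{1}
$$
The following is [8, Thm. 3.1].

**Theorem 3.2.** *For every weakly\* lower semi-continuous data term $\mathcal D\colon X\to[0,\infty]$, the functional $\mathcal D+\mathcal R_{\rm relax}$ attains its infimum on $X$.*

*Proof.* Take a minimizing sequence $(\varphi_n)_n$. By (1), each $\varphi_n$ is the $L^1$-limit of a sequence in $W^{1,2}$ on which $\mathcal R\le\mathcal R_{\rm relax}(\varphi_n)+1/n$. By (B3), a sufficiently late member $\psi_n$ of that sequence satisfies
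$$
\|\psi_n-\varphi_n\|_1\le1/n,\qquad\mathrm{TV}(\varphi_n)\le\mathrm{TV}(\psi_n)+1.\tag{2}
$$
As $\mathrm{TGV}_\alpha(\psi_n)\le\mathcal R(\psi_n)$ is bounded, Lemma 3.1 applies to $\psi_n$ and almost optimal fields $w_n$ in the definition of $\mathrm{TGV}_\alpha(\psi_n)$. So a subsequence of $(\psi_n)_n$ converges weakly\* to some $\varphi$. By (2), also $\varphi_n\to\varphi$ weakly\*, and hence $\varphi\in X$. Since $(\psi_n)_n$ is admissible in (1), we get
$$
\mathcal R_{\rm relax}(\varphi)\le\liminf_n\mathcal R(\psi_n)\le\liminf_n\mathcal R_{\rm relax}(\varphi_n).
$$
Adding $\mathcal D(\varphi)\le\liminf_n\mathcal D(\varphi_n)$ shows that $\varphi$ is a minimizer. ∎

The proof uses nothing about the determinant term except its sign, and it evaluates $\mathcal D$ only where $\mathcal R_{\rm relax}$ is finite. The inequality $\mathcal R_{\rm relax}\ge\mathcal R$, for which [8] invokes [6], is neither needed nor reproved here.

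### 3.2. Smoothed Model

For a mollifier $\rho\in C_c^\infty(\mathbb R^2)$, let $\rho*D\varphi:=\int_\Omega\rho(\cdot-y)\,\mathrm dD\varphi(y)$. According to [8, Thm. 3.3], the energy
$$
E(\varphi):=\int_\Omega W(x,\varphi,\rho*D\varphi)\,\mathrm dx+\mathrm{TGV}_\alpha(\varphi-\mathrm{Id})\tag{3}
$$
always has a minimizer in $X$. The argument rests on [8, Lem. 3.2], which asserts that weak\* convergence of measures on $\Omega$ implies uniform convergence of their convolutions with $\rho$. This fails at the boundary: if $x_n\to x_0\in\partial\Omega$, then $\delta_{x_n}\to0$ weakly\* in $C_0(\Omega)^*$, whereas $\rho*\delta_{x_n}\to\rho(\cdot-x_0)$. The next result, proved in Appendix A, shows that no other argument can close this gap.

**Proposition 3.3.** *Let $\Omega$ be the unit disc and $\mathcal S$ the trivial group. Let $\rho\in C_c^\infty(\mathbb R^2)$ be radial and nonnegative with $\rho(0)>0$. Then there are a disc $\Omega_1$, smooth images $I_1,I_2$ and parameters $\alpha_1,\alpha_2,\beta>0$ such that (3) has no minimizer in $X$.*

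We therefore make the required continuity explicit. Let $\Omega'\subset\Omega$ be measurable, and let $X'\subset X$ be nonempty and closed under weak\* convergence. Let $K$ assign to each $\varphi\in X'$ a measurable field $K\varphi\colon\Omega'\to\mathbb R^{2\times2}$ such that
$$
\varphi_n\to\varphi\text{ weakly* in }X'\quad\Longrightarrow\quad K\varphi_n\to K\varphi\text{ a.e. in }\Omega'.\tag{4}
$$

**Theorem 3.4.** *Under condition (4), the functional $\int_{\Omega'}W(x,\varphi,K\varphi)\,\mathrm dx+\mathrm{TGV}_\alpha(\varphi-\mathrm{Id})$ attains its infimum on $X'$.*

*Proof.* It suffices to minimize
$$
\int_{\Omega'}W(x,\varphi,K\varphi)\,\mathrm dx+\alpha_1\|D\varphi-w\|_{\mathcal M}+\alpha_2\mathrm{TV}(w)
$$
jointly over $\varphi\in X'$ and $w\in\mathrm{BV}(\Omega,\mathbb R^{2\times2})$. By Lemma 3.1, some minimizing sequence converges weakly\* and a.e. to an admissible pair. Along it, the first term is lower semi-continuous by (4) and Fatou's lemma, and the other two by (B3). ∎

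To apply this to convolutions, note that integration by parts gives
$$
(\rho*Dv)(x)=\int_\Omega v(y)\otimes\nabla\rho(x-y)\,\mathrm dy\tag{5}
$$
if $v$ has compact support in $\Omega$ or if $x\in\Omega_\rho:=\{x\in\Omega:x-\operatorname{supp}\rho\subset\Omega\}$. The right-hand side is continuous in $v\in L^1$. Hence any one of the following changes to (3) ensures (4), and thus the existence of a minimizer.

- **Extension.** Extend $\varphi$ by the identity and convolve the gradient of the extension over $\mathbb R^2$. This yields $K\varphi(x)=\mathbf I+\int_\Omega(\varphi(y)-y)\otimes\nabla\rho(x-y)\,\mathrm dy$, which equals $\rho*D\varphi$ on $\Omega_\rho$. Here $\Omega'=\Omega$ and $X'=X$.
- **Interior integration.** Keep $K\varphi=\rho*D\varphi$ and $X'=X$, and take $\Omega'=\Omega_\rho$.
- **Boundary conditions.** Keep the energy (3), and prescribe $\varphi=\varphi_0$ outside a fixed compact subset of $\Omega$, where $\varphi_0\in X$. Then (5) applies to $v=\varphi_n-\varphi$.

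### 3.3. Second Order Model

Finally, let $X^2:=\{\varphi\in X\cap W^{1,1}(\Omega,\mathbb R^2):\nabla\varphi\in\mathrm{BV}(\Omega,\mathbb R^{2\times2})\}$. The following is [8, Thm. 3.5].

**Theorem 3.5.** *For every $\alpha>0$, the functional $\int_\Omega W(x,\varphi,\nabla\varphi)\,\mathrm dx+\alpha\,\mathrm{TV}(\nabla\varphi-\mathbf I)$ attains its infimum on $X^2$.*

*Proof.* Note that $\mathrm{TV}(\nabla\varphi-\mathbf I)=\mathrm{TV}(\nabla\varphi)$. Apply Lemma 3.1 to a minimizing sequence $(\varphi_n)_n$ and $w_n:=\nabla\varphi_n$. By (B3), the limits $\varphi\in X$ and $w\in\mathrm{BV}$ satisfy $\|D\varphi-w\|_{\mathcal M}=0$. Thus $\varphi\in X^2$, and $(\varphi_n,\nabla\varphi_n)\to(\varphi,\nabla\varphi)$ in $L^1$ and a.e. Fatou's lemma for the first term and (B3) for the second show that $\varphi$ is a minimizer. ∎

## 4. Conclusions

The existence theory for the EBSD registration models reduces to a bound on the mean of the auxiliary field, and one integration by parts provides this bound. Apart from nonnegativity and continuity, the structure of the integrand plays no role. For the smoothed model, the treatment of the boundary matters, since truncating the convolution can make it favorable to push a jump of the transformation out of the domain.

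## A. Proof of Proposition 3.3

We choose images that force $\varphi=\tau\,\mathrm{Id}$ inside the disc, while the determinant term favors the boundary values $2\tau\,\mathrm{Id}$. Write $K\varphi:=\rho*D\varphi$ and $h:=f\circ\det$. For $\varphi$ of finite energy, we have
$$
E(\varphi)=\mathcal D(\varphi)+\beta\int_\Omega h(K\varphi)\,\mathrm dx+\mathrm{TGV}_\alpha(\varphi),\qquad\mathcal D(\varphi):=\int_\Omega\mathrm d\big(\mathrm R(K\varphi)I_1,I_2\circ\varphi\big)\,\mathrm dx .
$$
Constants $C$ below are independent of $\varphi,\alpha_1,\alpha_2,\beta$.

We use the Gauss–Green formula for BV functions and their traces [2, Sec. 3.8]. On the unit disc, it states for $\zeta\in C^1(\overline\Omega)$ that
$$
\int_\Omega\zeta\,\mathrm dDv=-\int_\Omega v\otimes\nabla\zeta\,\mathrm dy+\int_{\partial\Omega}\zeta\,v\otimes y\,\mathrm ds(y).
$$
In particular,
$$
Kv(x)=\int_\Omega v(y)\otimes\nabla\rho(x-y)\,\mathrm dy+\int_{\partial\Omega}\rho(x-y)\,v(y)\otimes y\,\mathrm ds(y).\tag{6}
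$$

**Step 1: The images.** By (6), $\|Kv\|_\infty\le C\|v\|_\infty$. Let $\Omega_1$ be the centered disc of radius $2\tau$, where $\tau\in(0,\frac12)$ is so small that $|K\varphi|\le1$ for all $\varphi\in X$. Let $I_2(y)$ be the rotation of smallest angle taking $n(y):=(y,\sqrt{1-|y|^2})$ to $e_3$, and set $I_1(x):=I_2(\tau x)$. Both images are smooth.

Let $Q$ be a rotation about $e_3$ and $y,z\in\overline\Omega_1$. Since $(QI_2(y)-I_2(z))^{\mathrm T}e_3=n(y)-n(z)$, we have
$$
|y-z|\le|QI_2(y)-I_2(z)|\le\mathrm d\big(QI_2(y),I_2(z)\big).
$$
As $I_2$ is Lipschitz, it follows that $|Q-\mathbf I|=|QI_2(y)-I_2(y)|\le C\,\mathrm d(QI_2(y),I_2(z))$.

For $\varphi\in X$ of finite energy, put $u:=\varphi-\tau\,\mathrm{Id}$ and let $K\varphi=RV$ be the polar decomposition. Then $|V|\le1$, so that $|V-K\varphi|\le|R-\mathbf I|$. Taking $Q=\mathrm R(K\varphi(x))$, $y=\tau x$, $z=\varphi(x)$ and integrating, we obtain
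$$
\|u\|_1+\|V-K\varphi\|_1\le C\,\mathcal D(\varphi).\tag{7}
$$

**Step 2: An upper bound for the infimum.** Define
$$
A_0(x):=K(\tau\,\mathrm{Id})(x)=\tau\int_\Omega\rho(x-y)\,\mathrm dy\;\mathbf I,\qquad A(x):=A_0(x)+\tau\int_{\partial\Omega}\rho(x-y)\,y\otimes y\,\mathrm ds(y).
$$
Both fields are continuous and symmetric. Since $\rho\ge0$ and $\rho(0)>0$, they are positive definite on $\overline\Omega$ and differ near $\partial\Omega$.

For $0<r<1$, let $u_r(x):=\tau x\,1_{\{|x|>r\}}$ and $\varphi_r:=\tau\,\mathrm{Id}+u_r\in X$. As $r\to1$, formula (6) gives $K\varphi_r\to A$ uniformly. Hence $|A|\le1$, and $\mathcal D(\varphi_r)\to0$ by dominated convergence. Moreover,
$$
\mathrm{TGV}_\alpha(\varphi_r)\le\alpha_1\mathrm{TV}(u_r)=\alpha_1\pi\tau\big(2r^2+\sqrt2(1-r^2)\big).
$$
Therefore
$$
\inf_XE\le E_*:=2\pi\tau\alpha_1+\beta\int_\Omega h(A)\,\mathrm dx .
$$
It remains to choose the parameters such that $E(\varphi)>E_*$ for every $\varphi\in X$ of finite energy. For such $\varphi$, set $b:=\int_{\partial\Omega}\langle u(y),y\rangle\,\mathrm ds(y)$.

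**Step 3: The determinant term.** On the convex set of symmetric positive definite matrices of norm at most one, $-\log\det$ is positive and strictly convex. Hence $h=2\cosh(-\log\det)$ is strictly convex there. Its gradient at $A$ is
$$
G:=(\det A-1/\det A)\,A^{-1},
$$
which is continuous and negative definite on $\overline\Omega$. Since $h(K\varphi)=h(V)$, we get
$$
\int_\Omega h(K\varphi)\,\mathrm dx\ge\int_\Omega h(A)+\langle G,V-A\rangle\,\mathrm dx,\tag{8}
$$
with strict inequality unless $V=A$ a.e.

For $y\in\partial\Omega$, the matrix $M(y):=\int_\Omega\rho(x-y)G(x)\,\mathrm dx$ is negative definite. As $\rho$ is radial, we have $A(Ox)=OA(x)O^{\mathrm T}$ for all $O\in\mathrm O(2)$, and the same holds for $G$ and $M$. The reflection fixing $y$ thus fixes $M(y)y$. Consequently, $M(y)y=-\gamma y$ with a constant $\gamma>0$ that depends only on $\rho$ and $\tau$.

By (6),
$$
(K\varphi-A)(x)=\int_\Omega u(y)\otimes\nabla\rho(x-y)\,\mathrm dy+\int_{\partial\Omega}\rho(x-y)\,(u(y)-\tau y)\otimes y\,\mathrm ds(y).
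$$
Pairing the last term with $G$ and integrating over $\Omega$ gives
$$
\int_{\partial\Omega}\langle u(y)-\tau y,M(y)y\rangle\,\mathrm ds(y)=-\gamma(b-2\pi\tau).
$$
Together with (7), this yields
$$
\int_\Omega\langle G,V-A\rangle\,\mathrm dx\ge-\gamma(b-2\pi\tau)-C\,\mathcal D(\varphi).\tag{9}
$$

**Step 4: The TGV term.** Choose $\alpha_1:=\beta\gamma$ and $\alpha_2:=C_P\alpha_1$. That such a ratio makes non-constant auxiliary fields useless was observed, for symmetrized gradients, in [10, Sec. 3.2].

The field $\Psi(y):=(3|y|^2-2)\,y\otimes y$ satisfies $|\Psi|\le1$ on $\Omega$, $\int_\Omega\Psi\,\mathrm dy=0$, and $\Psi(y)y=y$ on $\partial\Omega$. Its divergence $(15|y|^2-6)y$ has norm at most $9$. For every $w\in\mathrm{BV}(\Omega,\mathbb R^{2\times2})$, the Gauss–Green formula and (B2) give
$$
\begin{aligned}
b&=\int_\Omega\langle\Psi,\mathrm d(Du-w)\rangle+\int_\Omega\langle\Psi,w-\bar w\rangle+\langle u,\operatorname{div}\Psi\rangle\,\mathrm dy\\
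&\le\|Du-w\|_{\mathcal M}+C_P\mathrm{TV}(w)+9\|u\|_1 .
\end{aligned}
$$
Taking the infimum over $w$ and using (7), we obtain
$$
\mathrm{TGV}_\alpha(\varphi)=\mathrm{TGV}_\alpha(u)\ge\beta\gamma\,b-C\beta\,\mathcal D(\varphi).\tag{10}
$$

**Step 5: Conclusion.** When (8), (9) and (10) are combined, the terms containing $b$ cancel, and
$$
E(\varphi)\ge E_*+(1-C\beta)\,\mathcal D(\varphi).
$$
Fix $0<\beta<1/C$. If $\mathcal D(\varphi)>0$, then $E(\varphi)>E_*$. If $\mathcal D(\varphi)=0$, then $u=0$ by (7), so $V=A_0$ differs from $A$ on a set of positive measure. In this case (8) is strict, and again $E(\varphi)>E_*$. Since $\inf_XE\le E_*<\infty$, the infimum is not attained. ∎
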